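\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{A Note on the Exact Worst-case Tail of the Log-likelihood Function of Bernoulli Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best parameter-free tail bound for the log-likelihood of $n$ independent Bernoulli variables. For every $n$ and every deviation $t$, we prove an explicit inequality that is within an absolute constant factor of the worst-case probability. For the dominant tail we also find the asymptotically exact constant whenever $n$ and $t/\sqrt n$ tend to infinity. When $t$ is proportional to $n$ and $n$ is large, we find this worst-case probability exactly: it is a binomial tail, attained only by identical parameters. The same results hold for multinoulli variables, and the inequality extends to grouped observations.
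\end{abstract}

\section{Introduction}

Suppose that $X_1,\dots,X_n$ are independent and $X_i\sim\Ber(p_i)$, with $p_i\in[0,1]$ arbitrary. We study the sum
\begin{equation}
S_n=\sum_{i=1}^n (X_i-p_i)\log\frac1{p_i} \tag{B}
\end{equation}
and its counterpart for independent multinoulli variables $(X_{i1},\dots,X_{iK})$ with $K\ge2$ categories,
\begin{equation}
S_n=\sum_{i=1}^n\sum_{k=1}^K (X_{ik}-p_{ik})\log\frac1{p_{ik}}, \tag{M}
\end{equation}
where $0\log0=0$. In (M), $-S_n$ is the centered log-likelihood. The case $K=2$ is the full Bernoulli log-likelihood, and (B) is one of its two terms. The best tail bounds that do not involve the parameters are, by definition,
\[
T_n(t)=\sup\PP(S_n\ge t),\qquad T_n^*(t)=\sup\PP(|S_n|\ge t),
\]
with the suprema taken over all parameter values. Such bounds are used in the theory of likelihood-based community detection \cite{choi,paul}, where the parameters may be very close to $0$.

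We first recall what is known. The main theorem of Zhao \cite{zhao19} states that in (B) each summand has moment generating function (MGF) at most $\exp\{\lambda^2/(2(1-|\lambda|))\}$ for $|\lambda|<1$, and that
\begin{equation}\label{zhao}
T_n^*(t)\le 2\exp\Big\{-\frac{t^2}{2(n+t)}\Big\}.
\end{equation}
Ren \cite{ren} obtained Bernstein- and Bennett-type versions with optimal constants. In (M), Holenstein and Renner \cite{hr} and Zhao \cite{zhao22} showed that the exponent has order $t^2/(n\log^2K)$ for small $t/n$; see also \cite{zhaoinf}, which treats countable alphabets. Skorski \cite{skorski} showed that, at a given entropy, the MGF is largest for a law with one large atom and equal small atoms. The same family is extremal in related problems of Sakai and Iwata \cite{sakai} and of Reeb and Wolf \cite{rw}.

These tail bounds all come from Chernoff's method. The optimality results for them concern the order of the exponent, or the constants in an inequality of prescribed form. In this note we determine the worst-case probability itself. We find $T_n(t)$ and $T_n^*(t)$ up to a constant factor for all $n$ and $t$. We find $T_n(t)$ up to a factor $1+o(1)$ throughout the range beyond the central limit theorem, and exactly when $t\asymp n$ and $n$ is large.

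In particular, our inequality has the exact exponent, and it improves on every uniform Chernoff bound for $T_n(t)$ by a further factor of order $1+\min(t,n)/\sqrt n$. Factors of this kind go back to Bahadur and Ranga Rao \cite{br} for a fixed law and to Talagrand \cite{tal} for bounded summands; see also \cite{bentkus,fgl}. Here the summands have no common bound, and their $n$ laws may all differ and depend on $n$ and $t$.

\section{Main Result}

We treat the two models together. Set $K=2$ in (B), and $m=K-1$ in both models. For $a>0$ define
\begin{align*}
&\text{in (B):}\quad p(a)=e^{-a}, && r(a)=p(a)+\frac{1-p(a)}{a};\\
&\text{in (M):}\quad p(a)=\frac{m}{m+e^{a}}, && r(a)=p(a)+\frac1a.
\end{align*}
We say that an observation is \emph{flat with weight $a$} if its parameter is $p(a)$ in (B), or is a permutation of $(1-p(a),p(a)/m,\dots,p(a)/m)$ in (M). If all observations are flat with weight $a$, then $S_n=a(N-np(a))$ with $N\sim\Bin(n,p(a))$.

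For $1\le k\le n$, the function $a\mapsto a(k-np(a))$ increases strictly from $0$ to $\infty$ on the interval where it is positive. Let $a^{(k)}$ be the point where it equals $t>0$. Since $p(a)$ is decreasing, the largest value of $\PP(S_n\ge t)$ for flat observations with a common weight is
\begin{equation}\label{Bn}
B_n(t)=\max_{1\le k\le n}\PP\big(\Bin(n,p(a^{(k)}))\ge k\big).
\end{equation}

Next let $\beta(u)=1/u-1/(e^u-1)$, with $\beta(0)=1/2$. For $\lambda<1$, let $a_\lambda$ be the positive root of
\begin{equation}\label{root}
\beta(\lambda a)=r(a),
\end{equation}
and put
\[
p_\lambda=p(a_\lambda),\qquad
q_\lambda=\frac{p_\lambda e^{\lambda a_\lambda}}{1-p_\lambda+p_\lambda e^{\lambda a_\lambda}},\qquad
\Psi(\lambda)=\log\big(1-p_\lambda+p_\lambda e^{\lambda a_\lambda}\big)-\lambda a_\lambda p_\lambda .
\]
Given $n$ and $t>0$, define $\lambda\in(0,1)$ and $I=I(t/n)$ by
\begin{equation}\label{saddle}
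a_\lambda(q_\lambda-p_\lambda)=\frac tn,\qquad I=\frac{\lambda t}{n}-\Psi(\lambda).
\end{equation}
Lemmas \ref{lem:max} and \ref{lem:psi} below show that both equations have unique solutions.

\begin{theorem}\label{main}
The following statements hold in (B), and in (M) for each fixed $K$.
\begin{enumerate}
\item[(i)] For all $n\ge1$ and $t>0$,
\begin{equation}\label{eq:main}
c_0\min\Big\{1,\frac1{\sqrt{n\Psi(\lambda)}}\Big\}e^{-nI}
\le B_n(t)\le T_n(t)\le T_n^*(t)\le
2\min\Big\{1,\frac{C_0}{\sqrt{n\Psi(\lambda)}}\Big\}e^{-nI}.
\end{equation}
In (B), $C_0=2$ and $c_0>0$ is absolute. In (M), both constants depend only on $K$.
\item[(ii)] If $n\to\infty$ and $t/\sqrt n\to\infty$, with no upper restriction on $t$, then
\[
T_n(t)=(1+o(1))\,\frac{e^{-nI}}{(1-e^{-\lambda a_\lambda})\sqrt{2\pi nq_\lambda(1-q_\lambda)}}.
\]
\item[(iii)] For any $0<\epsilon_0<\epsilon_1<\infty$ there are $n_0$ and $c>0$ such that, for $n\ge n_0$ and $\epsilon_0\le t/n\le\epsilon_1$,
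\[
T_n(t)=B_n(t),\qquad T_n^*(t)\le(1+e^{-cn})B_n(t).
\]
The supremum $T_n(t)$ is attained only when all observations are flat with a common weight.
\end{enumerate}
\end{theorem}

The proof uses three lemmas and a common description of the two models. Each summand of $S_n$ has the form $W=a_J-\E a_J$. Here $J$ takes values in $\{0,\dots,m\}$, $a_0=0$, and the parameter is a point $\va=(a_1,\dots,a_m)$ of the compact set $\Theta=[0,\infty]^m$. In (B), $J=X$ and $p=\PP(J=1)=e^{-a_1}$. In (M), we give a most likely category the label $0$, write $p_j=\PP(J=j)$, and put $a_j=\log(p_0/p_j)$. Outcomes of probability zero are ignored. Flat observations have $\va=a\one$, where $\one=(1,\dots,1)$.

Let $\psi(\lambda,\va)=\log\E e^{\lambda W}$. Then
\begin{equation}\label{psi}
\psi=\log(1-p+p^{1-\lambda})+\lambda p\log p\ \text{ in (B)},\qquad
\psi=\log Z-\lambda H\ \text{ in (M)},
\end{equation}
where $Z=\sum_jp_j^{1-\lambda}$ and $H=-\sum_jp_j\log p_j$. The function
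\[
F(\lambda,\va)=\frac{\psi(\lambda,\va)}{\lambda^2}=\int_0^1(1-y)\,(\partial_\lambda^2\psi)(y\lambda,\va)\,dy
\]
is continuous on $(-\infty,1)\times\Theta$, with $F(0,\va)=\frac12\Var W$. It is smooth for $\va\in(0,\infty)^m$. We also write $\phi_p(u)=\log(1-p+pe^u)-pu$, so that $\psi(\lambda,a\one)=\phi_{p(a)}(\lambda a)$.

The first lemma gives the optimal parameter-free bound for the MGF. That the maximizer in (M) is flat is known \cite{skorski,sakai,rw}. We include a proof because we also need nondegeneracy.

\begin{lemma}\label{lem:max}
For each $\lambda<1$, equation \eqref{root} has a unique positive root $a_\lambda$, which depends smoothly on $\lambda$. The point $a_\lambda\one$ is the unique maximizer of $F(\lambda,\cdot)$ on $\Theta$, and the Hessian there is negative definite. In particular, $\max_{\va}\psi(\lambda,\va)=\Psi(\lambda)$.
\end{lemma}

\begin{proof}
Let $h(a)=ar(a)-a\beta(\lambda a)$. In both models $r=p+p(1-p)/(a|p'|)$, and differentiation gives
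\[
\frac{d}{da}F(\lambda,a\one)=\frac{e^{\lambda a}-1}{\lambda}\cdot\frac{|p'(a)|}{1-p(a)+p(a)e^{\lambda a}}\;h(a),
\]
where the first factor is read as $a$ if $\lambda=0$. The function $h$ is positive near $0$. It is negative for large $a$, since $ar(a)\to1$ while $a\beta(\lambda a)$ tends to $1/\lambda>1$ or to $\infty$.

We claim that $h'<0$ at every zero of $h$. The quantity $a\beta(\lambda a)$ is the mean of the density proportional to $e^{-\lambda x}$ on $[0,a]$. Hence it has a positive derivative in $a$, and also $0<\beta<1$ and $\beta'<0$. There are three cases.
\begin{itemize}
\item In (M), a zero has $r(a)<1$, that is, $a(1-p)>1$. Thus $(ar)'=p(1-a(1-p))<0$ there.
\item In (B) with $\lambda\ge0$, a zero has $r(a)\le1/2<r(2)$. Since $r'<0$, we get $a>2$, and so $(ar)'=(2-a)e^{-a}<0$.
\item In (B) with $\lambda<0$, the function $r(a)-\beta(\lambda a)$ has a negative derivative everywhere.
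\end{itemize}
The claim follows. So $h$ has exactly one zero, which is smooth in $\lambda$ by the implicit function theorem. It is the unique maximizer of $a\mapsto F(\lambda,a\one)$, and the second derivative there is negative. This settles (B).

In (M), regard $F$ as a function on the probability simplex and take a maximizer. It is not uniform on its support, since $F$ would then vanish. We have $\partial F/\partial p_j=g(p_j)$, where
\[
g(x)=\frac{(1-\lambda)x^{-\lambda}}{\lambda^2Z}+\frac{1+\log x}{\lambda}\quad(\lambda\ne0),\qquad
g(x)=\tfrac12\log^2x+\log x+H(1+\log x)\quad(\lambda=0).
\]
With $Z$ and $H$ held fixed, $g$ is strictly convex in $\log x$, and $g(0+)=+\infty$. The second property rules out zero coordinates. So all $g(p_j)$ are equal, and the $p_j$ take exactly two values $x<y$, with $g'(x)<0<g'(y)$.

Let $v$ be a direction with $\sum_jv_j=0$, supported on coordinates that share a value $z$. The first variations of $Z$ and $H$ along $v$ vanish, so the second variation of $F$ is $g'(z)\|v\|^2$. Therefore $y$ occurs only once, and the maximizer is flat. Taking $z=x$ shows that the Hessian in $\va$ is negative definite on $\one^\perp$. By permutation symmetry $\one$ is an eigenvector of the Hessian, and we have shown that its eigenvalue is negative.
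\end{proof}

By \emph{tilting by $\lambda$} we mean multiplying the law of $J$ by $e^{\lambda W-\psi(\lambda,\va)}$. Let $q(\lambda,\va)$ be the tilted probability that $J\ne0$, so that $q_\lambda=q(\lambda,a_\lambda\one)$. From now on, unspecified constants may depend on $K$.

\begin{lemma}\label{lem:psi}
\begin{enumerate}
\item[(a)] Along any sequence of pairs $(\lambda,\va)\in(0,1)\times\Theta$ with $\psi(\lambda,\va)/\Psi(\lambda)\to1$,
\[
q(\lambda,\va)-q_\lambda\to0,\qquad \frac{1-\exp(-\lambda\min_{j\ge1}a_j)}{1-\exp(-\lambda a_\lambda)}\to1 .
\]
\item[(b)] As $\lambda\uparrow1$, we have $\Psi(\lambda)\to\log K$, $a_\lambda\to\infty$ and $q_\lambda\to m/K$. On $(0,1)$, the quantities $a_\lambda$, $q_\lambda$ and $1-q_\lambda$ are bounded away from $0$, and
\[
\Psi(\lambda)\asymp\lambda^2,\qquad q_\lambda-p_\lambda\asymp1-e^{-\lambda a_\lambda}\asymp\lambda .
\]
\item[(c)] Equation \eqref{saddle} has a unique solution $\lambda\in(0,1)$. It maximizes $\lambda t/n-\Psi(\lambda)$, and $\lambda\asymp\min(1,t/n)$.
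\item[(d)] $\Psi(-\lambda)<\Psi(\lambda)$ for $0<\lambda<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{psi}, $\psi\le\log K$ for $0<\lambda<1$. Letting $\lambda\uparrow1$ and then $a\to\infty$ in $\psi(\lambda,a\one)$ shows that $\Psi(\lambda)\to\log K$.

For (a), pass to a subsequence along which $\lambda\to\lambda_*$. If $\lambda_*<1$, then continuity of $F$, compactness and Lemma \ref{lem:max} give $\va\to a_{\lambda_*}\one$, and (a) follows. If $\lambda_*=1$, then $\psi\to\log K$. In (B) this forces $p\to0$ and $p^{1-\lambda}\to1$. In (M) it forces $H\to0$ and $p_j^{1-\lambda}\to1$ for all $j$. In both cases $\min_{j\ge1}a_j\to\infty$ and $q(\lambda,\va)\to m/K$. The same applies to $\va=a_\lambda\one$. This proves (a) and the limits in (b). The rest of (b) follows from continuity on $[0,1)$ and the identity $q_\lambda-p_\lambda=q_\lambda(1-p_\lambda)(1-e^{-\lambda a_\lambda})$.

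Since $a_\lambda$ is a critical point, $\Psi'(\lambda)=a_\lambda(q_\lambda-p_\lambda)\asymp\lambda a_\lambda$. The function $\Psi$ is strictly convex, being an attained maximum of strictly convex functions. So $\Psi'$ increases from $0$ to $\infty$ on $(0,1)$, which gives (c).

For (d), let $a=a_{-\lambda}$ and $p=p(a)$. By \eqref{root}, $a\ne a_\lambda$. If $p\le1/2$, then $\phi_p''(-u)\le\phi_p''(u)$ for $u\ge0$, so $\Psi(-\lambda)=\phi_p(-\lambda a)\le\phi_p(\lambda a)<\Psi(\lambda)$. If $p>1/2$, choose $a^*>a$ with $p(a^*)=1-p$. Then $\phi_p(-\lambda a)=\phi_{1-p}(\lambda a)<\phi_{1-p}(\lambda a^*)\le\Psi(\lambda)$.
\end{proof}

The third lemma bounds the factor that Chernoff's method discards. Part (a) is a variant of Esseen's Fourier bound for concentration functions \cite{esseen}. Part (b) adapts Lubell's random chain proof of Sperner's theorem. The monotone coupling in it goes back to Efron \cite{efron}, and Yehuda and Yehudayoff \cite{yy} use the resulting chain for antichains under product measures. Put
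\[
f(x)=e^{-x}\mathbf 1\{x\ge0\},\qquad \Gamma(v)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2v\sin^2(\theta/2)}\,d\theta .
\]
Since $|\sin(\theta/2)|\ge|\theta|/\pi$, we have $\Gamma(v)\le\sqrt{\pi/(8v)}$. By Laplace's method, $\Gamma(v)\sim(2\pi v)^{-1/2}$ as $v\to\infty$.

\begin{lemma}\label{lem:anti}
Let $x$ be any real number.
\begin{enumerate}
\item[(a)] Let $U_1,\dots,U_n$ be independent, let $U_i'$ be an independent copy of $U_i$, and let $D=\frac12\sum_i\E\tanh^2((U_i-U_i')/2)$. Then $\E f(\sum_iU_i-x)\le\sqrt{\pi/(8D)}$.
\item[(b)] Let $\xi_i\sim\Ber(q_i)$ be independent with $0<q_i<1$, and let $u_i\ge u>0$. Then
\[
\E f\Big(\sum_iu_i\xi_i-x\Big)\le\frac{\Gamma\big(\sum_iq_i(1-q_i)\big)}{1-e^{-u}} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Assume $D>0$. Let $V_i=|U_i-U_i'|$, and define a probability measure on $(0,\infty)$ by $\nu(dy)=(2D)^{-1}\tanh^2(y/2)\sum_i\PP(V_i\in dy)$. The characteristic function of $U_i$ at $z$ has squared modulus $1-2\E\sin^2(zV_i/2)$. By Jensen's inequality, the characteristic function $\chi$ of the sum therefore satisfies
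\[
|\chi(z)|\le\exp\Big\{-\sum_i\E\sin^2(zV_i/2)\Big\}\le\int\exp\big\{-2D\coth^2(y/2)\sin^2(zy/2)\big\}\,\nu(dy).
\]
Let $\zeta$ be a standard Cauchy variable. Its characteristic function $e^{-|\cdot|}$ dominates $f$, so the expectation to be bounded is at most $\E|\chi(\zeta)|$. The density of $y\zeta$ modulo $2\pi$ is the Poisson kernel with radius $e^{-y}$, whose maximum is $\coth(y/2)/(2\pi)$. Hence
\[
\E|\chi(\zeta)|\le\int\coth(y/2)\,\Gamma\big(D\coth^2(y/2)\big)\,\nu(dy)\le\sqrt{\pi/(8D)}.
\]

(b) Let $\pi_k=\PP(\sum_i\xi_i=k)$. Fourier inversion gives $\pi_k\le\Gamma(\sum_iq_i(1-q_i))$.

The conditional laws of $(\xi_1,\dots,\xi_n)$ given the sums $k$ and $k+1$ can be coupled so that the first vector is coordinatewise below the second. Indeed, the law of $\xi_1+\dots+\xi_{n-1}$ is log-concave, so $\PP(\xi_n=1\mid\sum_i\xi_i=k)$ is nondecreasing in $k$. Couple the last coordinates monotonically. The remaining sums are then $(k,k+1)$, $(k,k)$ or $(k-1,k)$, and induction on $n$ applies.

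Gluing these couplings gives a random chain $A_0\subset\dots\subset A_n$ in which $A_k$ has the law of $\{i:\xi_i=1\}$ given that its size is $k$. The numbers $\sum_{i\in A_k}u_i$ increase by at least $u$ at each step. Thus
\[
\E f\Big(\sum_iu_i\xi_i-x\Big)=\E\sum_k\pi_kf\Big(\sum_{i\in A_k}u_i-x\Big)\le\max_k\pi_k\sum_{j\ge0}e^{-ju}.\qedhere
\]
\end{proof}

We now prove the theorem. Let $\va_i=(a_{i1},\dots,a_{im})$ be the parameter of the $i$th summand $W_i$. Fix $\lambda\in(0,1)$ and a sign, and let $\tilde\E$ denote expectation after every observation is tilted by $\pm\lambda$. Put
\[
\psi_i=\psi(\pm\lambda,\va_i),\qquad \Delta_i=\Psi(\lambda)-\psi_i,\qquad \Delta=\sum_i\Delta_i .
\]
By Lemmas \ref{lem:max} and \ref{lem:psi}(d), $\Delta_i\ge0$. For every real $x$,
\begin{equation}\label{tilt}
\PP(\pm S_n\ge x)=e^{n\Psi(\lambda)-\lambda x}\,e^{-\Delta}\,\tilde\E f\big(\lambda(\pm S_n-x)\big).
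\end{equation}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}(i)]
Let $\delta_i=\frac12\tilde\E\tanh^2(\lambda(W_i-W_i')/2)$, where a prime denotes an independent copy. We claim that there is a constant $\kappa\ge9$, equal to $9$ in (B), such that for every $i$
\begin{equation}\label{dich}
\psi_i\le\kappa\delta_i\qquad\text{or}\qquad\psi_i\le\tfrac78\Psi(\lambda).
\end{equation}
We may assume that $W_i$ is not constant.

For the plus sign, let $L=e^{\psi_i-\lambda W_i}$ be the density of the original law with respect to the tilted one. Then
\[
\psi_i=\E\log L\le\E L-1=\tfrac12\tilde\E(L-L')^2=\tfrac12\tilde\E\big[(L+L')^2\tanh^2(\lambda(W_i-W_i')/2)\big].
\]
In (B), the two values of $L$ are $1-p+p^{1-\lambda}\le2$ and $(1-p)p^\lambda+p\le1$. Only pairs of distinct outcomes contribute, so $\psi_i\le9\delta_i$. In (M), $L=p_J^\lambda Z\le K$, so $\psi_i\le4K^2\delta_i$.

For the minus sign in (B), write $p=e^{-a}$ and $u=\lambda a$. Then $\psi_i=\phi_p(-u)$ and $\delta_i=\phi_p''(-u)\tanh^2(u/2)$. If $u\le1$, the inequalities $|\phi_p'''|\le\phi_p''$ and $\tanh(u/2)\ge u\tanh(1/2)$ give
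\[
\psi_i\le\frac{e}{2}u^2\phi_p''(-u)\le\frac{e\,\delta_i}{2\tanh^2(1/2)}\le9\delta_i .
\]
If $u>1$, we use that $(e^{-u}-1+u)/u^2$ is decreasing to obtain
\[
\psi_i\le p(e^{-u}-1+u)\le pu^2/e=\lambda^2a^2e^{-a-1}\le4e^{-3}\lambda^2<0.2\lambda^2 .
\]
On the other hand, $\phi_{0.1}''\ge0.09$ on $[0,\log10]$, so $\Psi(\lambda)\ge0.045(\log10)^2\lambda^2>0.23\lambda^2$. Hence $\psi_i\le\frac78\Psi(\lambda)$.

For the minus sign in (M), suppose that $\psi_i>\frac78\Psi(\lambda)$. Then $(\lambda,\va_i)$ lies in the compact set $\{(\lambda,\va)\in[0,1]\times\Theta:F(-\lambda,\va)\ge c\}$ for a fixed $c>0$. On this set $W$ is not constant, so the continuous function $\tilde\E\tanh^2((W-W')/2)$ is bounded away from $0$. Since $\tanh(\lambda y)\ge\lambda\tanh y$ for $y\ge0$, we get $\delta_i\ge c'\lambda^2\ge c''\Psi(\lambda)\ge c''\psi_i$. This proves \eqref{dich}.

Either alternative in \eqref{dich} implies $\kappa\delta_i\ge\Psi(\lambda)-8\Delta_i$. Put $y=n\Psi(\lambda)-8\Delta$ and $C_0=\frac23\sqrt\kappa\ge2$. By Lemma \ref{lem:anti}(a), $f\le1$ and $\sqrt{\pi/8}<2/3$,
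\[
e^{-\Delta}\,\tilde\E f\big(\lambda(\pm S_n-x)\big)\le e^{(y-n\Psi(\lambda))/8}\min\{1,C_0/\sqrt{y_+}\}.
\]
The right side is nondecreasing in $y$ because $C_0^2\ge4$, and $y\le n\Psi(\lambda)$. So \eqref{tilt} yields
\begin{equation}\label{allx}
\PP(\pm S_n\ge x)\le\min\Big\{1,\frac{C_0}{\sqrt{n\Psi(\lambda)}}\Big\}e^{n\Psi(\lambda)-\lambda x}\qquad(0<\lambda<1,\ x\in\mathbb R).
\end{equation}
Take $x=t$ and $\lambda$ from \eqref{saddle}, and add the two tails.
\end{proof}

In the remaining parts we use the plus sign, and $\lambda$ is given by \eqref{saddle}.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Write $a,p,q$ for $a_\lambda,p_\lambda,q_\lambda$, and let
\[
A=\big((1-e^{-\lambda a})\sqrt{2\pi nq(1-q)}\big)^{-1},\qquad z=n\Psi(\lambda).
\]
By Lemma \ref{lem:psi}, the hypothesis is equivalent to $z\asymp n\lambda^2\to\infty$, and $A\asymp z^{-1/2}$. We first show that, uniformly in the parameters,
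\begin{equation}\label{upper}
\PP(S_n\ge t)\le(1+o(1))\,e^{-\Delta/2}Ae^{-nI}.
\end{equation}
If $\Delta\ge\sqrt z$, this follows from \eqref{tilt}, since eventually $e^{-\Delta/2}\le A$. Otherwise, call $i$ good if $\Delta_i\le z^{-1/4}\Psi(\lambda)$. At most $nz^{-1/4}$ indices are not good. Under the tilted law, write each good outcome as $J_i=\xi_i\ell_i$, where $\xi_i\sim\Ber(q(\lambda,\va_i))$ is independent of the label $\ell_i\in\{1,\dots,m\}$. Condition on these labels and on all other observations, and apply Lemma \ref{lem:anti}(b) with $u_i=\lambda a_{i\ell_i}$. By Lemma \ref{lem:psi}(a), the resulting bound is at most $(1+o(1))A$. This proves \eqref{upper}.

It remains to show that
\begin{equation}\label{lower}
B_n(t)\ge(1-o(1))Ae^{-nI}.
\end{equation}
Take $k=\lfloor nq\rfloor$, $a'=a^{(k)}$ and $q'=q(\lambda,a'\one)$. Since $a(k-np)\le t$, we have $a'\ge a$, and hence $t\ge a'(k-np)\ge a'(t/a-1)$. As $t/a=n(q-p)\asymp n\lambda$, this gives
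\[
0\le a'-a=O\big(a/(n\lambda)\big).
\]
We claim that
\begin{equation}\label{round}
n\big(\Psi(\lambda)-\psi(\lambda,a'\one)\big)\to0,\qquad n(q'-q)=o(\sqrt n).
\end{equation}
We may assume that $\lambda\to\lambda_*$. If $\lambda_*<1$, then $F$ is smooth near the limit point and $a$ is a critical point. So the two expressions are $O(n\lambda^2(a'-a)^2)=O(1/n)$ and $O(1/\lambda)$, as required.

Suppose that $\lambda_*=1$. The log-odds of $q(\lambda,x\one)$ equal $-(1-\lambda)x-\log(1-e^{-x})$ in (B) and $\log m-(1-\lambda)x$ in (M). Since $a\to\infty$ and $q\to m/K$, we get $(1-\lambda)a\to0$, and then $n(q'-q)=O((1-\lambda)a+ae^{-a})=o(1)$. Moreover,
\[
\psi(\lambda,x\one)=-\lambda xp(x)+
\begin{cases}\log(1-e^{-x}+e^{-(1-\lambda)x})&\text{in (B)},\\ \log(1-p(x))+\log(1+me^{-(1-\lambda)x})&\text{in (M)}.\end{cases}
\]
Both $p(x)$ and $xp(x)$ decrease for large $x$, so the derivative in $x$ is then at least $-(1-\lambda)$. The first expression in \eqref{round} is therefore at most $n(1-\lambda)(a'-a)=o(1)$. This proves \eqref{round}.

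For flat observations with weight $a'$, identity \eqref{tilt} now gives
\[
B_n(t)\ge(1-o(1))\,e^{-nI}\sum_{j\ge0}e^{-\lambda a'j}\,\PP(\Bin(n,q')=k+j).
\]
Choose $j_n$ with $\lambda j_n\to\infty$ and $j_n=o(\sqrt n)$. By the de Moivre--Laplace local limit theorem and \eqref{round}, the binomial probabilities with $j\le j_n$ are uniformly asymptotic to $(2\pi nq(1-q))^{-1/2}$. Summing the geometric series and using $a'/a\to1$ proves \eqref{lower}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}(i)]
Suppose that the ratio of $B_n(t)$ to $\min\{1,(n\Psi(\lambda))^{-1/2}\}e^{-nI}$ tends to $0$ along a sequence of pairs $(n,t)$. After passing to a subsequence, we are in one of three cases, and each gives a contradiction.

If $n\lambda^2\to\infty$, then \eqref{lower} applies. If $n\to\infty$ and $n\lambda^2$ is bounded, then $t=O(\sqrt n)$. The central limit theorem for flat observations with weight $1$ bounds $B_n(t)$ away from $0$, while $e^{-nI}\le1$.

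Finally, suppose that $n$ is constant. Lemma \ref{lem:psi}(b,c) gives $e^{-nI}\le K^ne^{-t}$. For $a=a^{(n)}$ we have $a(1-p(a))=t/n$. Hence $p(a)=e^{-t/n-ap(a)}$ in (B) and $p(a)=me^{-t/n-H}$ in (M). In both cases $p(a)\ge e^{-t/n}/K$, so $B_n(t)\ge p(a)^n\ge K^{-n}e^{-t}$.
\end{proof}

The idea behind part (iii) is that unequal weights split the atom of $S_n$ at the threshold. If the weights have spread $s$, then either a fixed fraction of this atom falls below $t$, or the atom has to be shifted at a relative cost of order $s$. All other effects are of order $s^2$.

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Here $\lambda$ stays in a compact subset of $(0,1)$, and constants may depend on $\epsilon_0$ and $\epsilon_1$. Suppose that, along a sequence with $n\to\infty$, there are parameters which are not flat with a common weight and satisfy $\PP(S_n\ge t)\ge B_n(t)$. We derive a contradiction in four steps.

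\emph{Step 1: the parameters are nearly equal.} By \eqref{upper} and \eqref{lower}, $\Delta\to0$. Uniqueness in Lemma \ref{lem:max} and compactness give $\max_i\|\va_i-a_\lambda\one\|\to0$. The negative definite Hessian then gives $\sum_i\|\va_i-a_\lambda\one\|^2=O(\Delta)$. Let $\bar a$ be the average of the $nm$ numbers $a_{ij}$, and put
\[
b_{ij}=a_{ij}-\bar a\ \ (j\ge1),\qquad b_{i0}=0,\qquad s^2=\sum_{i,j}b_{ij}^2 .
\]
Then $s>0$, $s\to0$, $\bar a-a_\lambda\to0$ and $\sum_{i,j}b_{ij}=0$.

Let $\bar\PP$ be the law of $(J_1,\dots,J_n)$ for flat observations with weight $\bar a$. Put $N=\#\{i:J_i\ne0\}$, $R=\sum_ib_{iJ_i}$ and $\mu=\sum_i\E a_{iJ_i}$, so that $S_n=\bar aN+R-\mu$. For any smooth symmetric function $w$ of $\va$, the linear terms cancel in Taylor's formula, and $\sum_iw(\va_i)=nw(\bar a\one)+O(s^2)$. We apply this to $\E a_J$ and to $\log\PP(J=0)$. For $j\ge1$, the log-ratio $\log(\PP(J=j)/\PP(J=0))$ equals $-a_j$ in (M) and $-a_1-\log(1-e^{-a_1})$ in (B). Thus, uniformly over all outcomes,
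\begin{equation}\label{lr}
\mu=n\bar ap(\bar a)+O(s^2),\qquad \frac{d\PP}{d\bar\PP}=\exp\{-\alpha R+O(s^2)\},
\end{equation}
where $\alpha=1$ in (M) and $\alpha=1/(1-e^{-\bar a})$ in (B).

\emph{Step 2: the law of $R$ given $N$.} Under $\bar\PP(\cdot\mid N=l)$, the set $\{i:J_i\ne0\}$ is a uniform $l$-subset, with indicators $\xi_i$, and the nonzero outcomes are independent and uniform on $\{1,\dots,m\}$. Let $\bar b_i$ and $\sigma_i^2$ be the mean and variance of a uniform pick from $b_{i1},\dots,b_{im}$. Then $\sum_i\bar b_i=0$ and $\sum_i(\bar b_i^2+\sigma_i^2)=s^2/m$. So $R$ has conditional mean $0$ and conditional variance
\begin{equation}\label{var}
\frac ln\sum_i\sigma_i^2+\frac{l(n-l)}{n(n-1)}\sum_i\bar b_i^2 .
\end{equation}
We also have
\begin{equation}\label{subg}
\bar\E[e^{xR}\mid N=l]\le e^{x^2s^2/2}\qquad(x\in\mathbb R).
\end{equation}
To see this, condition first on the $\xi_i$. Hoeffding's lemma bounds the MGF of $R-\sum_i\xi_i\bar b_i$ by $e^{x^2s^2/4}$. Next, split $\sum_i\xi_i\bar b_i=\sum_i(\xi_i-l/n)\bar b_i$ according to the sign of $\bar b_i$, and use the Cauchy--Schwarz inequality. The $\xi_i$ are negatively associated \cite{jp}, so the MGF of each part is at most the product of the MGFs of its terms. Hoeffding's lemma gives a second factor $e^{x^2s^2/4}$, which proves \eqref{subg}.

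Let $k$ be the integer for which
\[
d:=\bar ak-\mu-t\in[-\sqrt s,\ \bar a-\sqrt s).
\]
By \eqref{saddle} and \eqref{lr}, $k/n=q_\lambda+o(1)$. Given $N=k$, the variance \eqref{var} is therefore at least $cs^2$, and the fourth moment is $O(s^4)$ by \eqref{subg}. H\"older's inequality gives $\bar\E[R_-\mid N=k]=\frac12\bar\E[|R|\mid N=k]\ge c's$. By the Cauchy--Schwarz inequality, there is a constant $c_1>0$ such that
\begin{equation}\label{neg}
\bar\PP(R<-c_1s\mid N=k)\ge c_1 .
\end{equation}

\emph{Step 3: summing over $N$.} Let $\pi_l=\bar\PP(N=l)$ and $Q(a)=\PP(\Bin(n,p(a))\ge k)$. The ratios $\pi_{l+1}/\pi_l$ decrease in $l$, and equal $e^{-\lambda a_\lambda}+o(1)$ for $l=k-1$ and $l=k$. Hence $\pi_k\asymp Q(\bar a)$ and $\pi_{k-j}\le C^j\pi_k$. On $\{N=l\}$, the event $S_n\ge t$ reads $R\ge(k-l)\bar a-d$.

For $l=k-j$ with $j\ge1$, this requires $R\ge j\sqrt s$ once $\sqrt s\le\bar a$, and then $e^{-\alpha R}\le1$. By \eqref{lr} and \eqref{subg}, these values of $l$ contribute at most $2\pi_k\sum_{j\ge1}C^je^{-j^2/(2s)}=O(s^2)\pi_k$ to $\PP(S_n\ge t)$. Each $l\ge k$ contributes at most $(1+O(s^2))\pi_l$, again by \eqref{lr} and \eqref{subg}. If $d\le c_1s$, then at $l=k$ the event in \eqref{neg} is excluded, and $e^{-\alpha R}\ge1$ on that event. Altogether,
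\begin{equation}\label{split}
\PP(S_n\ge t)\le\big(1+O(s^2)-c_2\mathbf 1\{d\le c_1s\}\big)Q(\bar a)
\end{equation}
for a constant $c_2>0$.

\emph{Step 4: comparison with the weight $a^{(k)}$.} Let $G(a)=a(k-np(a))$. On a small neighborhood of $a_\lambda$ of fixed radius, the same ratio estimate gives
\[
G'(a)\asymp n,\qquad -(\log Q)'(a)=\frac{k|p'(a)|}{p(a)}\cdot\frac{\PP(\Bin(n,p(a))=k)}{Q(a)}\asymp n .
\]
By \eqref{lr}, $G(\bar a)-G(a^{(k)})=d+O(s^2)$, which is bounded. Hence $a^{(k)}=\bar a+O(1/n)$, and Cauchy's mean value theorem gives
\[
B_n(t)\ge Q(a^{(k)})=Q(\bar a)\exp\{\rho\,(d+O(s^2))\}
\]
for some $\rho>0$ with $\rho\asymp1$. If $d>c_1s$, then $B_n(t)\ge(1+c_3s)Q(\bar a)$ for a constant $c_3>0$. If $d\le c_1s$, then $d\to0$ and $B_n(t)\ge(1-o(1))Q(\bar a)$. In both cases \eqref{split} gives $\PP(S_n\ge t)<B_n(t)$ for large $n$, a contradiction. This proves the statements about $T_n(t)$.

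Finally, $\PP(S_n\le-t)\le e^{n\Psi(-\lambda)-\lambda t}\le e^{-2cn}e^{-nI}$ for some $c>0$, by Lemma \ref{lem:psi}(d) and continuity. Together with the lower bound in (i), this proves the statement about $T_n^*(t)$.
\end{proof}

\begin{remark}
Let $\gamma=\max\Var W$. Lemmas \ref{lem:max} and \ref{lem:psi} give
\[
I(\epsilon)\sim\frac{\epsilon^2}{2\gamma}\quad(\epsilon\to0),\qquad I(\epsilon)=\epsilon-\log K+o(1)\quad(\epsilon\to\infty).
\]
In (B), $\gamma\approx0.477$, so the exponent in \eqref{zhao} is too small by a factor of about $2$ at both ends. For an intermediate value, $a_\lambda=3$ corresponds to $\epsilon\approx0.51$ and $I\approx0.171$. At this point \eqref{zhao} has rate $0.085$, and the Bernstein rate $\epsilon^2/(2(\gamma+\epsilon))$ with the best variance factor is $0.130$. In (M), $\gamma$ lies between $\frac14\log^2(K-1)$ and $\frac14\log^2(K-1)+1$ \cite{rw}. For large $K$ and small $\epsilon$, the exact rate is thus about eight times the rate $\epsilon^2/(4\log^2K)$ of \cite{zhao22}.
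\end{remark}

\begin{remark}
The proof does not give numerical values for $c_0$ and $n_0$. Some restriction on $(n,t)$ is necessary in part (iii). In (B), with $n\ge2$ fixed and $t\downarrow0$, formula \eqref{Bn} gives $1-B_n(t)\sim\sqrt{nt}$. Making all but one of the variables degenerate gives $T_n(t)\ge B_1(t)$, which is larger than $B_n(t)$ for small $t$.
\end{remark}

The exact constant can also be found in (B) when $n$ is fixed and $t$ is large.

\begin{proposition}
In (B), $T_n(t)\le\binom{n}{\lfloor n/2\rfloor}e^{-t}$ for all $n$ and $t>0$. For each $n$, the ratio of the two sides tends to $1$ as $t\to\infty$.
\end{proposition}

\begin{proof}
If $S_n\ge t$, then $\{i:X_i=1\}$ contains an inclusion-minimal set $A$ with $\prod_{i\in A}p_i\le e^{-t}$. Each such set is contained in $\{i:X_i=1\}$ with probability at most $e^{-t}$. These sets form an antichain, so by Sperner's theorem there are at most $\binom n{\lfloor n/2\rfloor}$ of them. Conversely, take $k=\lceil n/2\rceil$. As $t\to\infty$ we have $ka^{(k)}=t+o(1)$, so $B_n(t)\ge(1-o(1))\binom nke^{-t}$.
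\end{proof}

\section{Extension to Grouped Observations}

In applications to block models, the logarithms are evaluated at group averages of the parameters; see Section 3 of \cite{zhao19}. Fix a partition of $\{1,\dots,n\}$ into groups. Let $X_i\sim\Ber(p_i)$ be independent, and let $\bar p_i$ be the average parameter in the group that contains $i$.

\begin{theorem}
For $t>0$, with $\Psi$, $\lambda$ and $I$ as in model (B),
\[
\PP\Big(\Big|\sum_{i=1}^n(X_i-p_i)\log\bar p_i\Big|\ge t\Big)\le2\min\Big\{1,\frac{2e}{\sqrt{n\Psi(\lambda)}}\Big\}e^{-nI}.
\]
For every partition, every $n$ and every $t$, this bound is attained up to an absolute constant factor.
\end{theorem}

\begin{proof}
Let $S=\sum_i(X_i-p_i)\log(1/\bar p_i)$, and let $S'$ be the sum (B) with parameters $\bar p_1,\dots,\bar p_n$. By a theorem of Hoeffding \cite{hoeff}, the expectation of a convex function of a sum of independent Bernoulli variables does not decrease when all parameters are replaced by their average. Applying this to one group at a time gives $\E w(\pm S)\le\E w(\pm S')$ for every convex $w$.

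The choice $w(y)=e^{\lambda(y-t)}$ bounds each tail by $e^{-nI}$. As in \cite{bentkus}, we may also use a piecewise linear function. With $w(y)=\lambda(y-t+1/\lambda)_+$, inequality \eqref{allx} gives
\[
\PP(\pm S\ge t)\le\lambda\int_{t-1/\lambda}^\infty\PP(\pm S'\ge x)\,dx\le\frac{2e}{\sqrt{n\Psi(\lambda)}}\,e^{-nI}.
\]
The last assertion follows from the lower bound in \eqref{eq:main}, because identical parameters are unchanged by averaging.
\end{proof}

For grouped multinoulli variables, the averaging argument of \cite{zhao19,zhao22} carries over the exact exponent. Let $\bar p_{ik}$ be the average probability of category $k$ in the group that contains $i$.

\begin{corollary}
For all $K\ge2$, $n\ge1$ and $\epsilon>0$, with $I$ as in model (M),
\[
\PP\Big(\Big|\sum_{i=1}^n\sum_{k=1}^K(X_{ik}-p_{ik})\log\bar p_{ik}\Big|\ge n\epsilon\Big)\le2e^{-nI(\epsilon)}.
\]
The rate $I(\epsilon)$ cannot be increased for any $K$ or $\epsilon$.
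\end{corollary}

\begin{proof}
Replacing the parameters by their group averages leaves the total centering term unchanged. Within a group, the MGF of the $i$th uncentered term at $\pm\lambda$ is $\sum_kp_{ik}\bar p_{ik}^{\mp\lambda}$, which is the same linear function of $(p_{ik})_k$ for each $i$. By the inequality of arithmetic and geometric means, the replacement does not decrease the product of these MGFs. Lemmas \ref{lem:max} and \ref{lem:psi}(d) then bound the MGF of the whole sum at $\pm\lambda$ by $e^{n\Psi(\lambda)}$, and Markov's inequality gives the bound. Optimality follows from Theorem \ref{main}(i).
\end{proof}

\end{document}
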